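# A SHORT PROOF OF LIPSCHITZ STABILITY FOR APPROXIMATE SOLUTIONS OF CONVEX SET-VALUED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable parametric set-valued equilibrium problems in normed spaces. The constraint map is Lipschitz and has convex values of uniformly bounded diameter, and the objective map is upper Lipschitz and cone-concave in its first variable. Anh, Danh, Duoc and Grace showed that the approximate efficient solution map is then globally Lipschitz for tolerances bounded away from zero. We prove their theorem with a single convex combination, using no auxiliary stability result, case distinction or subdivision of parameter segments. The proof applies to arbitrary parameter sets and gives a smaller bound, which an example attains. We also record a Hölder estimate for exact solutions under uniform Hölder and monotonicity assumptions, and an application to a cash balance problem with bounded data.

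2020 *Mathematics Subject Classification.* 49K40, 90C31.

*Key words and phrases.* Equilibrium problem, approximate efficient solution, Hölder/Lipschitz continuity, convexity, monotonicity.

## 1. Introduction

Optimization problems, variational inequalities and noncooperative games can all be written as equilibrium problems, in the form developed by Muu and Oettli [11] and Blum and Oettli [8]. When the data of such a problem depend on parameters, a basic question is how far its solutions move under a given change of those parameters.

For exact solutions, Hölder estimates are usually derived from some form of strong monotonicity [3, 7]. For approximate solutions, convexity assumptions can be used instead. Attouch and Wets [6] did this for convex minimization, and Li, Li and Chen [10] and Anh, Khanh and Tam [4] did it for scalar equilibrium problems. Vector and set-valued problems were then treated by linear [9, 13] or nonlinear [2, 5] scalarization, under extra assumptions on the objective map, the cone or the space.

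Anh, Danh, Duoc and Grace [1] dispensed with scalarization. Their principal result, [1, Theorem 3.11], concerns solvable problems whose constraint map is Lipschitz with convex values of uniformly bounded diameter, and whose objective map is upper Lipschitz and cone-concave in its first variable. It says that the approximate efficient solution map is globally Lipschitz in the tolerance $\varepsilon\ge\varepsilon_0>0$ and in both parameters.

Their proof first establishes Lipschitz continuity in $\varepsilon$ alone. It then lowers the tolerance enough to absorb the change of parameters. The lowered tolerance must stay above $\varepsilon_0$, so this handles only small changes. A second case treats large changes by subdividing two parameter segments and chaining the estimates. We know of no other proof in this generality.

The purpose of this paper is to give a simpler proof by reversing the order of the two operations. We first carry a solution over to the new problem, letting its error grow by an arbitrary amount. We then remove the excess by moving once toward an exact solution of the *new* problem. No smallness condition arises, so the global estimate comes in one step. Reducing an error by a convex combination is a classical device: it underlies Robinson's error bound [12], and it appears in [1, Theorem 3.7] for fixed parameters. Our contribution is to observe that one use of it, made after the perturbation, proves the whole theorem with a sharp bound.

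Section 2 fixes the definitions. Section 3 contains the proof, an example of equality, and a companion estimate for monotone problems. Section 4 gives an application to optimal control, and Section 5 concludes. None of the proofs relies on a result from the cited papers.

## 2. Preliminaries

Let $\mathbb X,\mathbb Y,\mathbb W$ be real normed spaces, and let $\mathbb B_{\mathbb X},\mathbb B_{\mathbb Y}$ be the closed unit balls of the first two. Products carry the sum norm. Let $C\subseteq\mathbb Y$ be a pointed convex cone with $0\in C$. It need not be closed or have interior points. All set-valued maps have nonempty values. We freely use the identities $C+C=C$ and $r\mathbb B_{\mathbb Y}+s\mathbb B_{\mathbb Y}=(r+s)\mathbb B_{\mathbb Y}$ for $r,s\ge0$.

The terminology below is that of [1].

**Definition 2.1.** Let $D$ be a subset of a normed space. A map $G:D\rightrightarrows\mathbb Y$ is *globally Hölder continuous* if there are $\ell,\alpha>0$ such that
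$$G(x_1)\subseteq G(x_2)+\ell\|x_1-x_2\|^\alpha\mathbb B_{\mathbb Y}\quad\text{for all }x_1,x_2\in D.$$
It is *upper globally Hölder continuous* if this holds with $-C$ added to the right-hand side. When $\alpha=1$, we say *Lipschitz* in place of Hölder.

**Definition 2.2.** Let $D\subseteq\mathbb X$ be convex. A map $G:D\rightrightarrows\mathbb Y$ is *lower $(-C)$-quasiconvex* if, for all convex $A\subseteq\mathbb Y$, all $x,x_0\in D$ and all $t\in\,]0,1[$,
$$0\in tG(x)+(1-t)G(x_0)+A-C\ \Longrightarrow\ 0\in G(tx+(1-t)x_0)+A-C.$$

**Remark 2.3.** This implication holds trivially for $t=1$. Despite its name, the property is equivalent to the cone-concavity condition
$$tG(x)+(1-t)G(x_0)\subseteq G(tx+(1-t)x_0)-C.$$
For one direction take $A$ to be a singleton, and for the other add $A-C$ to both sides. In particular, single-valued affine maps have the property.

The last definition is needed only in Subsection 3.2.

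**Definition 2.4.** Let $D\subseteq\mathbb X$. A map $Q:D\times D\rightrightarrows\mathbb Y$ is

(a) *quasimonotone* if, for all $x,y\in D$, at least one of $Q(x,y)$ and $Q(y,x)$ meets $C$;

(b) *Hölder strongly pseudomonotone* with constants $\eta,\gamma>0$ if, for all $x,y\in D$,
$$Q(x,y)\cap C\ne\emptyset\ \Longrightarrow\ Q(y,x)+\eta\|x-y\|^\gamma\mathbb B_{\mathbb Y}\subseteq-C.$$

## 3. Global Hölder/Lipschitz conditions for set-valued equilibrium problems

Let $\Omega\subseteq\mathbb X$ be nonempty and convex, and let $\Lambda,\Theta\subseteq\mathbb W$ be arbitrary nonempty sets. Given $K:\Lambda\rightrightarrows\Omega$ and $F:\Omega\times\Omega\times\Theta\rightrightarrows\mathbb Y$, consider the following problem.

**(SEP):** Find $\bar x\in K(\lambda)$ such that $F(\bar x,y,\mu)\cap C\neq\emptyset$ for all $y\in K(\lambda)$.

For $\varepsilon\ge0$, its set of *approximate efficient solutions* is
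$$S(\varepsilon,\lambda,\mu):=\{x\in K(\lambda): F(x,y,\mu)\cap(\varepsilon\mathbb B_{\mathbb Y}+C)\ne\emptyset\ \text{ for all }y\in K(\lambda)\}.$$
This set is written $\widetilde{\mathrm{Sol}}_{\mathrm E}(\mathrm{SEP})(\varepsilon,\lambda,\mu)$ in [1]. Since the ball is symmetric, its defining condition is the same as
$$0\in F(x,y,\mu)+\varepsilon\mathbb B_{\mathbb Y}-C\quad\text{for all }y\in K(\lambda).$$
The exact efficient solutions are the points of $S(0,\lambda,\mu)$. We keep the standing assumption of [1] that (SEP) is *solvable*, meaning that $S(0,\lambda,\mu)\neq\emptyset$ for all $(\lambda,\mu)\in\Lambda\times\Theta$.

### 3.1. Convex problems

The following is [1, Theorem 3.11], with the same hypotheses and a sharper estimate.

**Theorem 3.1.** *Let $\varepsilon_0>0$ and let* (SEP) *be solvable. Assume that there are $\hbar,\rho,\ell>0$ such that*

(i) *$K$ is globally Lipschitz continuous: for all $\lambda_1,\lambda_2\in\Lambda$,*
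$$K(\lambda_1)\subseteq K(\lambda_2)+\hbar\|\lambda_1-\lambda_2\|\mathbb B_{\mathbb X};$$

(ii) *each $K(\lambda)$ is convex and has diameter at most $\rho$;*

(iii) *$F$ is upper globally Lipschitz continuous on $K(\Lambda)\times K(\Lambda)\times\Theta$: on this set,*
$$F(x_1,y_1,\mu_1)\subseteq F(x_2,y_2,\mu_2)+\ell\big(\|x_1-x_2\|+\|y_1-y_2\|+\|\mu_1-\mu_2\|\big)\mathbb B_{\mathbb Y}-C;$$

(iv) *$F(\cdot,y,\mu)$ is lower $(-C)$-quasiconvex on $K(\lambda)$ for all $\lambda\in\Lambda$, $y\in K(\lambda)$ and $\mu\in\Theta$.*

*Then $S$ is globally Lipschitz continuous on $[\varepsilon_0,+\infty[\,\times\Lambda\times\Theta$. More precisely, for any two points $(\varepsilon_i,\lambda_i,\mu_i)$, $i=1,2$, of this set,*
$$S(\varepsilon_1,\lambda_1,\mu_1)\subseteq S(\varepsilon_2,\lambda_2,\mu_2)+\Big(a+\frac{\rho\,\delta}{\varepsilon_0+\delta}\Big)\mathbb B_{\mathbb X},\tag{1}$$
*where $a:=\hbar\|\lambda_1-\lambda_2\|$ and $\delta:=|\varepsilon_1-\varepsilon_2|+2\ell a+\ell\|\mu_1-\mu_2\|$.*

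*Proof.* Let $x_1\in S(\varepsilon_1,\lambda_1,\mu_1)$. By (i), there is $x\in K(\lambda_2)$ with $\|x-x_1\|\le a$. Take $x_0\in S(0,\lambda_2,\mu_2)$ and put
$$t:=\frac{\varepsilon_2}{\varepsilon_2+\delta},\qquad x_2:=tx+(1-t)x_0.$$
By (ii), $x_2\in K(\lambda_2)$ and
$$\|x_1-x_2\|\le a+(1-t)\|x-x_0\|\le a+\frac{\rho\,\delta}{\varepsilon_0+\delta}.$$

Given $y\in K(\lambda_2)$, use (i) to choose $y_1\in K(\lambda_1)$ with $\|y-y_1\|\le a$. By (iii) and the definition of $\delta$,
$$0\in F(x_1,y_1,\mu_1)+\varepsilon_1\mathbb B_{\mathbb Y}-C\subseteq F(x,y,\mu_2)+(\varepsilon_2+\delta)\mathbb B_{\mathbb Y}-C.$$
We also have $0\in F(x_0,y,\mu_2)-C$. Adding these two relations with weights $t$ and $1-t$ gives
$$0\in tF(x,y,\mu_2)+(1-t)F(x_0,y,\mu_2)+\varepsilon_2\mathbb B_{\mathbb Y}-C.$$
By (iv) with $A=\varepsilon_2\mathbb B_{\mathbb Y}$, we get $0\in F(x_2,y,\mu_2)+\varepsilon_2\mathbb B_{\mathbb Y}-C$. Hence $x_2\in S(\varepsilon_2,\lambda_2,\mu_2)$, which proves (1). The radius in (1) is at most $a+\rho\delta/\varepsilon_0$, so $S$ is globally Lipschitz continuous. □

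The next example shows that the radius in (1) can be attained while all three parameters vary.

**Example 3.2.** Let $\mathbb X=\Omega=\mathbb R^2$ with the sum norm, $\mathbb Y=\mathbb W=\mathbb R$, $C=\mathbb R_+$, $\Lambda=\Theta=[0,\frac14]$ and $0<\varepsilon_0\le\frac14$. Define
$$K(\lambda)=[0,1]\times\{\lambda\},\qquad F\big((u,v),(u',v'),\mu\big)=\big\{(u'-u)\big(\tfrac14+v+v'+\mu\big)\big\}.$$
Both factors in $F$ have absolute value at most $1$ on $K(\Lambda)\times K(\Lambda)\times\Theta$, and $F$ is affine in its first variable on each $K(\lambda)$. Thus (i)–(iv) hold with $\hbar=\rho=\ell=1$. The most restrictive test point has $u'=0$, so
$$S(\varepsilon,\lambda,\mu)=\Big[0,\min\Big\{1,\frac{\varepsilon}{\frac14+2\lambda+\mu}\Big\}\Big]\times\{\lambda\}.$$
In particular, (SEP) is solvable.

For the triples $(\frac14,0,0)$ and $(\varepsilon_0,\lambda,\mu)$, we have $a=\lambda$ and $\varepsilon_0+\delta=\frac14+2\lambda+\mu$. The distance from $(1,0)\in S(\frac14,0,0)$ to $S(\varepsilon_0,\lambda,\mu)$ is therefore
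$$\lambda+1-\frac{\varepsilon_0}{\varepsilon_0+\delta}=a+\frac{\rho\,\delta}{\varepsilon_0+\delta}.$$

**Remark 3.3.** We compare Theorem 3.1 and its proof with [1].

(a) The radius obtained there is
$$\frac{\rho}{\varepsilon_0}|\varepsilon_1-\varepsilon_2|+\Big(\frac{2\rho\ell\hbar}{\varepsilon_0}+\hbar\Big)\|\lambda_1-\lambda_2\|+\frac{\rho\ell}{\varepsilon_0}\|\mu_1-\mu_2\|=a+\frac{\rho\delta}{\varepsilon_0}.$$
The radius in (1) is strictly smaller whenever the two triples differ.

(b) The subdivision in [1] evaluates $S$ along the segments $[\lambda_1,\lambda_2]$ and $[\mu_1,\mu_2]$, although $\Lambda$ and $\Theta$ are not assumed convex. Its choice of mesh also requires $\varepsilon_2>\varepsilon_0$. The proof above uses only the two given parameter pairs, so neither issue occurs.

(c) Theorems 3.7 and 3.9 of [1], in which $\lambda$ is fixed, need no separate proofs. If $\lambda_1=\lambda_2$, then $x=x_1$ and $y_1=y$ above, so (iii) is used only in the third variable. If also $\mu_1=\mu_2$, it is not used at all. These are the settings of Theorems 3.9 and 3.7, respectively.

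### 3.2. Monotone problems

The companion result for exact solutions, [1, Theorem 3.4], is stated there without proof. For completeness, we merge the arguments of [1, Theorems 3.2 and 3.3] into one estimate, making explicit that the constants are uniform.

**Theorem 3.4.** *Let $\mathbb Y\ne\{0\}$ and let* (SEP) *be solvable. Assume that there are positive constants $\hbar,\beta,\ell,\alpha,\sigma,\eta,\gamma$ such that*

(i) *$K(\lambda_1)\subseteq K(\lambda_2)+\hbar\|\lambda_1-\lambda_2\|^\beta\mathbb B_{\mathbb X}$ for all $\lambda_1,\lambda_2\in\Lambda$;*

(ii) *for all $x,y_1,y_2\in K(\Lambda)$ and $\mu_1,\mu_2\in\Theta$,*
$$F(x,y_1,\mu_1)\subseteq F(x,y_2,\mu_2)+\ell\big(\|y_1-y_2\|^\alpha+\|\mu_1-\mu_2\|^\sigma\big)\mathbb B_{\mathbb Y}-C;$$

(iii) *each $F(\cdot,\cdot,\mu)$ is quasimonotone and Hölder strongly pseudomonotone on $K(\Lambda)$, with constants $\eta,\gamma$.*

*Then any $x_1\in S(0,\lambda_1,\mu_1)$ and $x_2\in S(0,\lambda_2,\mu_2)$ satisfy*
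$$\eta\|x_1-x_2\|^\gamma\le\ell\big(\hbar^\alpha\|\lambda_1-\lambda_2\|^{\alpha\beta}+\|\mu_1-\mu_2\|^\sigma\big).\tag{2}$$
*In particular, the exact solution is unique and is globally Hölder continuous in each parameter, uniformly in the other.*

*Proof.* Let $r$ and $s$ be the left and right sides of (2). By (iii), there is an ordering $(i,j)$ of $\{1,2\}$ with $F(x_i,x_j,\mu_1)+r\mathbb B_{\mathbb Y}\subseteq-C$. By (i), choose $z\in K(\lambda_i)$ with $\|z-x_j\|\le\hbar\|\lambda_1-\lambda_2\|^\beta$. Then (ii) gives
$$0\in F(x_i,z,\mu_i)-C\subseteq F(x_i,x_j,\mu_1)+s\mathbb B_{\mathbb Y}-C.$$
If $r>s$, adding $(r-s)\mathbb B_{\mathbb Y}$ yields $(r-s)\mathbb B_{\mathbb Y}\subseteq-C$. This is impossible, since $C$ is pointed and $\mathbb Y\ne\{0\}$. □

## 4. An application

We illustrate Theorem 3.1 on the cash balance model of [1, Section 4.2], with prescribed initial balances and with the control as the unknown. Fix $T,M>0$, $\upsilon_1,\upsilon_2\ge0$, $\zeta_0,\xi_0\in\mathbb R$ and $p,q\in[1,\infty]$. The cash balance $\zeta$ and the security balance $\xi$ satisfy
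$$\dot\zeta=r_1\zeta-r_3+u,\qquad\dot\xi=r_2\xi-u,\qquad\zeta(0)=\zeta_0,\quad\xi(0)=\xi_0.$$
Here $u$ is the rate of sale of securities, $r_1,r_2$ are interest rates, and $r_3$ is the demand for cash. The control $u$ and the parameter $r=(r_1,r_2,r_3)$ range over
$$\mathcal U=\{u\in L^p(0,T):-\upsilon_2\le u\le\upsilon_1\text{ a.e.}\},\qquad\Theta=\{r\in L^q(0,T)^3:\max_i|r_i|\le M\text{ a.e.}\}.$$
The goal is to maximize $\varphi(u,r):=\zeta(T)+\xi(T)$ over $\mathcal U$.

**Corollary 4.1.** *For every $\varepsilon_0>0$, the map*
$$(\varepsilon,r)\mapsto\{u\in\mathcal U:\varphi(u,r)\ge\varphi(v,r)-\varepsilon\ \text{ for all }v\in\mathcal U\}$$
*is globally Lipschitz continuous on $[\varepsilon_0,+\infty[\,\times\Theta$.*

*Proof.* This map is $S$ for $C=\mathbb R_+$, $K\equiv\mathcal U$ and $F(u,v,r)=\{\varphi(u,r)-\varphi(v,r)\}$. Assumptions (i) and (ii) of Theorem 3.1 hold because $\mathcal U$ is convex and bounded. With $E_i(s):=\exp\int_s^Tr_i(\tau)\,d\tau$ for $i=1,2$, solving the state equations gives
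$$\varphi(u,r)=E_1(0)\zeta_0+E_2(0)\xi_0+\int_0^T\big((E_1-E_2)u-E_1r_3\big)\,ds.$$
This is affine in $u$, so (iv) holds. It is maximized by taking $u=\upsilon_1$ where $E_1\ge E_2$ and $u=-\upsilon_2$ elsewhere, so the problem is solvable.

If $\bar E_i$ corresponds to $\bar r\in\Theta$, then
$$\|E_i\|_\infty\le e^{MT},\qquad\|E_i-\bar E_i\|_\infty\le e^{MT}\|r_i-\bar r_i\|_1.$$
Since $u$ and $r_3$ are uniformly bounded, $\varphi$ is Lipschitz on $\mathcal U\times\Theta$ for the $L^1$ norms. By Hölder's inequality it is also Lipschitz for the $L^p$ and $L^q$ norms. Thus (iii) holds, and Theorem 3.1 applies. □

## 5. Conclusion

Under the hypotheses of [1, Theorem 3.11], an approximate solution of one problem yields a nearby approximate solution of any other problem in the family. One passes to a nearby feasible point and takes a convex combination with an exact solution. This proves the global Lipschitz property without a local-to-global argument, and the resulting bound (1) is attained in Example 3.2.
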